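# Rooted $k$-connectivity one node away from quasi-bipartite digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed Min-Cost Rooted Subset $k$-Edge-Connection problem we seek a cheapest subgraph with $k$ edge disjoint paths from a root $r$ to each terminal in a set $T$. Nutov obtained approximation ratio $O(\ln k\ln|T|)$ when every positive cost edge has an end in $T\cup\{r\}$. We show that, under the randomized Exponential Time Hypothesis, not even one node can be added to this set. If every positive cost edge leaves $r$ or enters one further node $s$, then no polynomial time algorithm has ratio $(1/2-\varepsilon)|T|$, and none has a polylogarithmic ratio. The constant $1/2$ is best possible: these instances admit ratio $|T|/2+\ln|T|+5/2$ in polynomial time. For fixed $|T|$ we get the same ratio with any fixed number of further nodes.

## 1 Introduction

We study the following problem, also called $k$-Edge-Connected Directed Steiner Tree.

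> **Min-Cost Rooted Subset $k$-Edge-Connection**
> *Input:* A digraph $G=(V,E)$, possibly with parallel edges, non-negative edge costs $c$, a root $r$, terminals $T\subseteq V\setminus\{r\}$, and an integer $k$.
> *Output:* A cheapest subgraph in which every terminal is reached from $r$ by $k$ edge disjoint paths.

Let $n=|V|+|E|$. Buying a min-cost flow for each terminal gives ratio $|T|$. One can do much better when the positive cost edges are restricted. If their heads are in $T$, the problem is polynomial by a result of Frank [8]. If they share an end, it admits ratio $O(\ln n)$ by Kortsarz and Nutov [11]. An edge set is **quasi-bipartite** if each of its edges has an end in $T\cup\{r\}$. Chan, Laekhanukit, Wei and Zhang [4] gave ratio $O(\ln k\ln|T|)$ when $E$ is quasi-bipartite. Nutov [18] showed that it suffices for the positive cost edges to be quasi-bipartite.

We ask how far this hypothesis can be relaxed. Say that an instance has **$j$ exceptional nodes** if some $j$ nodes, together with $T\cup\{r\}$, meet all positive cost edges. The cases of [11] and [18] both have at most one exceptional node, so one may hope for a common generalization with a polylogarithmic ratio.

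We rule this out under the **randomized Exponential Time Hypothesis** (rETH). It states that for some $\eta>0$, 3-SAT on $v$ variables has no bounded error algorithm with running time $O(2^{\eta v})$.

**Theorem 1.** *Assume rETH and fix $\varepsilon>0$. Consider acyclic instances with $0,1$ costs in which every edge of cost $1$ leaves $r$ or enters one node $s$. No polynomial time algorithm, even a randomized one, has ratio $(1/2-\varepsilon)|T|$ on these instances. This holds under each of the following restrictions:*

*(i) $|T|$ is any fixed integer that is at least $3$;*

*(ii) $|T|\ge 2^{(\log_2 n)^{1/9}}$.*

*In both cases we may also require that the zero cost edges contain at least $k-k^\varepsilon$ edge disjoint $rv$-paths for every $v\in T\cup\{s\}$.*

Part (ii) excludes every ratio that is polylogarithmic in $k$, $|T|$ and $n$. The last assertion shows that the uniform requirement in [18] is also essential. Indeed, declare $s$ to be a terminal with requirement $\lceil k-k^\varepsilon\rceil$. The feasible solutions do not change, and the positive cost edges become quasi-bipartite.

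Our second result matches the lower bound up to an additive logarithmic term.

**Theorem 2.** *If every positive cost edge has an end in a given set of $\beta$ nodes, then ratio $|T|/2+\ln|T|+5/2$ can be achieved with $n^{O((\beta|T|)^4)}$ min-cost flow computations. If every positive cost edge leaves $r$ or enters one node $s$, then this ratio can be achieved in polynomial time for all $|T|$.*

**Corollary 1.** *Assume rETH, and fix $|T|\ge3$ and $j\ge1$. The approximation threshold for instances with $j$ exceptional nodes lies between $|T|/2$ and $|T|/2+\ln|T|+5/2$.*

For a bounded number of exceptional nodes we know of no earlier lower bound beyond the logarithmic one inherited from Set Cover. The closest work is by Liao, Chen, Laekhanukit and Zhang [14], on the unrestricted problem. They proved hardness $\Omega(|T|/\log|T|)$ unless NP $=$ ZPP, and $\Omega(|T|)$ under the Strongish Planted Clique Hypothesis, an average case assumption. Theorem 1 gives a linear bound under a worst case assumption, already when the positive cost edges form two stars. We do not know whether rETH can be replaced by P $\ne$ NP.

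From [14] we take the idea of one terminal per matching, enforced by the padding technique of [10, 5]. The reduction in [14] has an exceptional node for every right node of a Label Cover instance. These nodes ensure that each constraint carries only one path. With a single node $s$, a solution may buy many labels at a few places and send all its paths there. So we need a Label Cover instance whose graph expands, and whose soundness is strong enough to give the constant $1/2$. We construct one directly. Its test is a vector valued variant of the shortcode test of Barak, Kothari and Steurer [1]; vector valued Hadamard encodings were used by Lin [15]. The algorithm of Theorem 2 extends the greedy method of Wolsey [19], which was applied to flow costs in [2, 11], to a function that is not submodular.

We mention some further related work. Label Cover hardness of the unrestricted problem is due to Cheriyan, Laekhanukit, Naves and Vetta [5]. Random sampling of constraints was used to obtain large girth in [6] and small degree in [12, 16], and we use it for both purposes. For Max 2-CSP of bounded degree, hardness of about half the degree was proved by Lee and Manurangsi [13] under the Unique Games Conjecture, and by Minzer and Zheng [17] without it. Our proof does not use those two results.

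## 2 Hardness with one exceptional node (Theorem 1)

We reduce from the following problem on undirected graphs.

> **Simultaneous Matching**
> *Input:* A bipartite graph whose edge set $F$ is colored by $1,\dots,q$, and an integer $M$.
> *Output:* A smallest node set $S$ that spans, for every color $i$, a matching of $M$ edges of color $i$.

Given such an instance and an integer $k'\ge0$, construct a digraph as follows. Keep the nodes of the bipartite graph. Add nodes $r,s,z$, terminals $t_1,\dots,t_q$, and two nodes $u_e,v_e$ for each $e\in F$. The edges of cost $1$ are $rx$ for every left node $x$, and $ys$ for every right node $y$. The edges of cost $0$ are:

- for each $e=xy\in F$ of color $i$, with $x$ on the left, the edges $xu_e,\ ru_e,\ u_ev_e,\ v_ey,\ u_et_i$, and $v_et_j$ for all $j\ne i$;
- $M$ copies of $st_i$ and $k'$ copies of $zt_i$, for every $i$;
- $k'$ copies of $rz$ and $k'$ copies of $zs$.

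This digraph is acyclic. Set $k=M+|F|+k'$, which is the in-degree of every terminal. A node set $S$ of the bipartite graph corresponds to a set of $|S|$ edges of cost $1$.

**Lemma 1.** *$S$ is feasible for Simultaneous Matching if and only if the corresponding edges, together with the zero cost edges, contain $k$ edge disjoint $rt_i$-paths for all $i$.*

*Proof.* Suppose that $S$ spans a matching of $M$ edges of color $i$. Take the path $r,x,u_e,v_e,y,s,t_i$ for each edge $e=xy$ of the matching. Add the path $r,u_e,t_i$ for each $e$ of color $i$, the path $r,u_e,v_e,t_i$ for every other $e$, and $k'$ paths $r,z,t_i$. These $k$ paths are edge disjoint.

Conversely, $k$ edge disjoint $rt_i$-paths use all edges entering $t_i$. The paths ending with $zt_i$ use all edges entering $z$. So each of the $M$ paths through $s$ has a subpath $u_e,v_e,y,s$ for some $e=xy$, and the nodes $y$ are distinct and lie in $S$. The color of $e$ is $i$, since otherwise the path ending with $v_et_i$ would also need $u_ev_e$. Hence a second path passes through $u_e$, the one ending with $u_et_i$. Thus both edges entering $u_e$ are used, and some path starts with $r,x,u_e$. Since $rx$ is the only edge entering $x$, the nodes $x$ are also distinct and lie in $S$. ∎

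Call a 3-CNF formula **$\delta$-far** if every assignment violates at least a $\delta$ fraction of its clauses. We use the following standard consequence of the Sparsification Lemma [9] and the PCP theorem of quasi-linear size [3, 7]. Under rETH there is $\delta>0$ such that no bounded error algorithm distinguishes satisfiable from $\delta$-far formulas with $m$ clauses in time $2^{O(m^{0.9})}$.

The next lemma is proved in Section 3.

**Lemma 2.** *Fix $\delta>0$ and an integer $d\ge5$, and let $\varepsilon=1/d$. Given a 3-CNF formula with $m$ clauses and an integer $3\le q\le2^{m^{0.1}}$, a randomized algorithm constructs in time $2^{O(m^{0.87})}$ an integer $N$ and a Simultaneous Matching instance with $q$ colors, such that with probability $1-o(1)$:*

*(i) if the formula is satisfiable, then some solution has size $2N$;*

*(ii) if the formula is $\delta$-far, then every solution has size at least $(1-4\varepsilon)qN$.*

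To deduce Theorem 1, apply Lemma 2 and then Lemma 1 with $k'=(M+|F|)^d$. We get $|T|=q$ and $n=2^{O(m^{0.87})}$. Every node in $T\cup\{s\}$ has $k'\ge k-k^{1/d}$ edge disjoint zero cost paths from $r$ through $z$. A polynomial time algorithm with ratio below $(1/2-2/d)q$ would distinguish the two cases in time $2^{O(m^{0.87})}$, and $d$ can be arbitrarily large. A fixed $q$ gives part (i). Taking $q=\lfloor2^{m^{0.1}}\rfloor$ gives part (ii), since $0.87/9<0.1$.

## 3 Proof of Lemma 2

Graphs in this section are undirected, and $m$ is sufficiently large. Hidden constants may depend on $d$ and $\delta$. We write w.h.p. for "with probability $1-o(1)$". A graph is **dense** if its number of edges exceeds $1+\varepsilon$ times its number of nodes.

### 3.1 Roadmap of the proof

We build a random graph $H$ on $2N$ nodes that is a union of $q$ almost perfect matchings, one per color. Each edge constrains the labels of its ends. The output graph $\widehat H$ has a node for every pair of a node of $H$ and a label. A solution $S$ spans a properly edge colored subgraph with about $qN$ edges. We must show that, for a $\delta$-far formula, this subgraph is nearly as sparse as a forest.

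**(A)** In Lemma 3 we show that a fixed labeling almost never satisfies a short random path, even if the inner nodes of the path may be relabeled.

**(B)** In Lemmas 4 and 5 we show that $H$ has large girth and no small dense subgraph. Moreover, the labels at the ends of a short path determine all labels along it.

**(C)** Lemma 6 excludes dense properly colored subgraphs that lie over few nodes of $H$, however many labels they use.

**(D)** Lemma 7 excludes those that use few labels per node. Such a subgraph would branch so often that a tiny sample of its nodes determines the labels at the ends of many short paths. This leaves few enough labelings for a union bound with (A).

**(E)** We split any solution into a part as in (C) and a part as in (D), losing an $\varepsilon$ fraction of its edges.

### 3.2 The construction

The parameters are
$$h=\lceil\sqrt{3m}\,\rceil,\qquad g=\lceil m^{0.13}\rceil,\qquad \tau=\lceil m^{0.24}\rceil,\qquad \ell=8g\tau,\qquad \Delta=4d^2q .$$
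In the analysis we also use $\zeta=2^{-m^{0.11}}$ and $L=2^{m^{0.12}}$. Let $\Omega=\mathbb F_2^{h\times\ell}$ and $N=|\Omega|=2^{O(m^{0.87})}$. Arrange the variables in an $h\times h$ array, so that an assignment is a matrix $X\in\mathbb F_2^{h\times h}$.

**Steps.** A random **step** consists of:

- $\tau$ independent uniformly random clauses;
- a matrix $Y\in\mathbb F_2^{h\times4\tau}$, whose first $3\tau$ columns correspond to the literals of these clauses and whose other $\tau$ columns are uniformly random. The column of a literal is the unit vector that selects the column of the array containing its variable;
- a uniformly random matrix $Z\in\mathbb F_2^{4\tau\times\ell}$.

For each of the $3\tau$ literals, the value of its variable appears at a known position of the corresponding column of $XY$. A matrix $A\in\mathbb F_2^{h\times4\tau}$ is **admissible** for the step if its entries at these positions satisfy all $\tau$ clauses.

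**The graph $H^*$.** Its two sides are copies of $\Omega$. It has $\Delta N$ independent indexed edges, $4d^2N$ of each color. To draw an edge, choose a uniform $w\in\Omega$ and a random step, and join $w$ on the left to $w+YZ$ on the right. Starting from the right side gives the same distribution.

**The graph $H$.** A trail is **degenerate** if the rows of all the matrices $Z$ on its edges are linearly dependent. Take a maximal matching in each color of $H^*$. In their union, delete every edge that lies on a degenerate trail of length at most $g$. The result is $H$, and it has maximum degree at most $q$.

**The graph $\widehat H$.** Its nodes are the pairs $(w,\phi)$, where $w$ is a node of $H$ and $\phi\in\Omega$ is a **label**. We say that $(w,\phi)$ lies **over** $w$. For each edge $ww'$ of $H$, join $(w,\phi)$ to $(w',\phi')$, in the color of $ww'$, whenever
$$\phi+\phi'=AZ\quad\text{for some admissible }A .$$
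The output is $\widehat H$ with $M=\lceil(1-2\varepsilon)N\rceil$. Since $q^g\le N$, the construction takes time $N^{O(1)}$.

### 3.3 Proofs of Lemmas

We start with part (A).

**Lemma 3.** *Let the formula be $\delta$-far. There is $\gamma=2^{-\Omega(\tau)}$ such that the following holds for all $f,f':\Omega\to\Omega$ and $1\le j\le d$. For a uniform $w\in\Omega$ and $j$ independent steps, the probability that*
$$f(w)+f'\Big(w+\sum_{i=1}^jY_iZ_i\Big)=\sum_{i=1}^jA_iZ_i\quad\text{for some admissible }A_1,\dots,A_j \tag{1}$$
*is at most $\gamma$.*

*Proof.* Let $\theta=2^{-\ell/8}$ and let $y\in\mathbb F_2^h$ be a unit column vector. Call a column vector $\alpha$ **popular** at $(w,y)$ if $f(w)+f(w+yu)=\alpha u$ for at least a $\theta$ fraction of the row vectors $u\in\mathbb F_2^\ell$.

*Claim 1. The probability over $w$ that two distinct vectors are popular at $(w,y)$ is at most $2^{1-\ell/2}$.*

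Fix a coset $\{w_0+yu:u\in\mathbb F_2^\ell\}$. For each $\alpha$, partition the vectors $u$ into $\alpha$-classes by the value of $f(w_0+yu)+\alpha u$. Call a class large if it has at least $\theta2^\ell$ elements. Then $\alpha$ is popular at $(w_0+yu,y)$ exactly when the $\alpha$-class of $u$ is large.

If $u\ne u'$ share both an $\alpha$-class and an $\alpha'$-class, then $(\alpha+\alpha')(u+u')=0$, so $\alpha=\alpha'$. Thus any two classes share at most one element. Counting pairs, there are at most $2\theta^{-2}$ large classes in total. Hence at most $2\theta^{-4}=2^{1+\ell/2}$ vectors lie in two of them. This proves Claim 1.

Now put the $Y_i$ side by side to form $Y$, and stack the $Z_i$ to form $Z$. The matrix $Z$ has $\nu=4\tau j\le\ell/2$ rows, and the equation in (1) becomes
$$f(w)+f'(w+YZ)=AZ. \tag{2}$$
Fix $Y$ and an index $p\le3\tau$, and let $y$ be column $p$ of $Y$. Call $(w,Z)$ **bad** if (2) holds for some $A$ whose column $p$ is not popular at $(w,y)$. Fix one such $A$ for each bad pair.

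*Claim 2. The probability $\sigma$ that $(w,Z)$ is bad satisfies $\sigma^2\le\theta+2^{\nu+2-\ell}$.*

Choose an independent uniform row vector $u$. Let $\tilde w=w+yu$, and obtain $\tilde Z$ by adding $u$ to row $p$ of $Z$. The pairs $(w,Z)$ and $(\tilde w,\tilde Z)$ are two independent samples from a random coset of a fixed subgroup. By Cauchy–Schwarz, both are bad with probability at least $\sigma^2$.

Suppose that both are bad, with matrices $A,\tilde A$ whose $p$th columns are $\alpha,\tilde\alpha$. Since $w+YZ=\tilde w+Y\tilde Z$, we have
$$D:=f(w)+f(w+yu)=(A+\tilde A)Z+\tilde\alpha u .$$
The matrix $D$ depends only on $w$ and $u$. There are three cases.

- Some row of $D$ is neither $0$ nor $u$. Let $\rho$ be the first such row. Then one of the non-zero vectors $\rho,\rho+u$ is in the row space of $Z$. This has probability at most $2^{\nu+1-\ell}$.
- The vector $u$ and the rows of $Z$ are linearly dependent. This has probability at most $2^{\nu+1-\ell}$.
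- Otherwise, linear independence forces $A=\tilde A$, so $D=\alpha u$. As $\alpha$ is determined by $(w,Z)$ and is not popular, this has probability at most $\theta$.

This proves Claim 2.

Define an assignment $X_w$ by letting $X_wy$ be the unique popular vector at $(w,y)$ for each unit vector $y$, or $0$ if there is no unique one. By the two claims, except with probability $3\tau\cdot2^{-\Omega(\ell)}$, equation (1) implies that $A_1$ and $X_wY_1$ agree in their first $3\tau$ columns. Then $X_w$ satisfies all clauses of the first step. These clauses are independent of $w$, so this has probability at most $(1-\delta)^\tau$. ∎

We turn to part (B). A dense graph is **minimal** if no proper subset of its nodes induces a dense graph. Every dense graph has a minimal dense subgraph. An **arc** is an edge with a direction, and a **continuation** of an arc is a non-backtracking extension of it.

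**Lemma 4.** *A minimal dense graph of girth greater than $g$ is connected and has at least $m$ nodes. Every arc has at least two continuations by $d$ edges. Every node lies on a **thread**, meaning a path of length between $1$ and $d$ whose ends have degree at least $3$ and whose inner nodes have degree $2$.*

*Proof.* Some component is dense, so the graph is connected. Deleting a node of degree at most $1$ would leave a dense graph. So would deleting a path of $d$ nodes of degree $2$, as this removes at most $d+1=(1+\varepsilon)d$ edges. Hence neither exists, which gives the assertions on continuations and threads. By the girth, distinct paths of length at most $g/2$ from a given node have distinct ends. So there are at least $2^{\lfloor(g/2-1)/d\rfloor}\ge m$ nodes. ∎

To count trails in $H^*$, define a **pattern** of length $j$ to be a side together with a sequence of $j$ distinct edge indices. It is **realized** if these edges form a trail that starts on that side. There are at most $2(\Delta N)^j$ patterns of length $j$, and each is realized with probability $N^{1-j}$. Conditioned on this, the first node is uniform and the $j$ steps are independent random steps.

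**Lemma 5.** *The graph $H$ has girth greater than $g$, and w.h.p.:*

*(i) $H$ has at least $M$ edges of each color;*

*(ii) $H$ has no dense subgraph with at most $\zeta N$ nodes;*

*(iii) all degrees in $H^*$ are at most $\Delta m$.*

*Proof.* Along a cycle we have $\sum Y_iZ_i=0$ with all $Y_i\ne0$. So every cycle is degenerate, and the girth bound follows.

For $0\ne\xi\in\Omega$, the expectation of $(-1)^{\langle\xi,YZ\rangle}$ equals $\Pr[\xi^{\mathsf T}Y=0]$. This is at most $2^{-\tau}$, because $Y$ has $\tau$ uniform columns. These expectations are the non-trivial eigenvalues of the walk $w\mapsto w+YZ$. By the expander mixing lemma, for a set $P$ on the left and a set $Q$ on the right,
$$\Big|\Pr[\text{a random edge joins }P\text{ and }Q]-\frac{|P||Q|}{N^2}\Big|\le2^{-\tau}\frac{\sqrt{|P||Q|}}N. \tag{3}$$

(i) If $|P|,|Q|\ge\varepsilon N$, then the probability in (3) is at least $\varepsilon^2/2$. So, except with probability $q4^Ne^{-2N}$, every color has an edge between any two such sets. Then each maximal matching has more than $(1-\varepsilon)N$ edges. A realized pattern of length at most $g$ has at most $\ell/2$ rows, so it is degenerate with probability at most $2^{-\ell/2}$. The expected number of deleted edges is therefore at most $2g^2N\Delta^g2^{-\ell/2}=o(N)$. Markov's inequality gives (i).

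(ii) A minimal counterexample has $z$ nodes with $m\le z\le\zeta N$, by Lemma 4. It contains a spanning tree and $j=\lceil\varepsilon z\rceil$ further edges. There are at most $4^z$ rooted plane trees on $z$ nodes. Counting as for patterns, the expected number of $z$-node trees in $H^*$ is at most $2N(4\Delta)^z$. Given such a tree, each other edge has both ends in it with probability at most $2\zeta z/N$, by (3). Hence the expected number of trees with $j$ further edges is at most
$$2N(4\Delta)^z\binom{\Delta N}{j}\Big(\frac{2\zeta z}N\Big)^j\le2N\big[4\Delta(2ed\Delta\zeta)^\varepsilon\big]^z\le2N2^{-z}.$$
The sum over $z\ge m$ is $o(1)$.

(iii) Degrees are binomial with mean $\Delta$, so the failure probability is at most $2N(e/m)^{\Delta m}=o(1)$. ∎

Lemma 5(i) gives Lemma 2(i). Indeed, if $X$ satisfies the formula, take the $2N$ nodes $(w,Xw)$. They span a copy of $H$, since $Xw+X(w+YZ)=(XY)Z$ and $XY$ is admissible.

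From now on we consider only outcomes for which Lemma 5(i)–(iii) hold. Call a subgraph $K$ of $\widehat H$ **proper** if its edges of each color form a matching. Adjacent edges of $K$ then lie over distinct edges of $H$. So a non-backtracking walk of length at most $g$ in $K$ projects to a path in $H$. In particular, $K$ has girth greater than $g$.

The next lemma is part (C).

**Lemma 6.** *A proper subgraph that lies over at most $\zeta N$ nodes of $H$ is not dense.*

*Proof.* Let $n_w$ be the number of its nodes over $w$. Its edges over an edge $ww'$ form a matching, so there are at most $\min\{n_w,n_{w'}\}$ of them. Let $P_i=\{w:n_w\ge i\}$. By Lemma 5(ii),
$$\sum_{ww'\in E(H)}\min\{n_w,n_{w'}\}=\sum_{i\ge1}|E(H[P_i])|\le(1+\varepsilon)\sum_{i\ge1}|P_i|=(1+\varepsilon)\sum_wn_w .$$
∎

The main step is part (D).

**Lemma 7.** *If the formula is $\delta$-far, then w.h.p. there is no dense proper subgraph with at most $L$ nodes over every node of $H$.*

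*Proof.* Suppose there is one, and let $K$ be a minimal dense subgraph of it. We extract from $K$ a configuration in $H^*$, and then show that such configurations are unlikely.

*Choosing ears.* Take a maximal family of threads of $K$ whose projections have pairwise distance greater than $8d$ in $H$. Every node of the projection of $K$ is within distance $10d$ of the first node of one of these projections. By Lemma 6, the projection of $K$ has more than $\zeta N$ nodes. So the family has at least $\zeta N/(q+1)^{10d}$ members.

Keep $J=\lceil\zeta^2N\rceil$ of these threads and call their projections **ears**. Let $I$ be the set of indices of the edges in the ears. An edge of $K$ is **blocked** if it lies over an edge of an ear.

*Avoiding the ears.* Call an arc of $K$ **safe** if it is not blocked and no continuation of it by at most $2d$ edges contains a blocked edge. We use the following fact:

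$(*)$ No path in $H$ of length between $1$ and $8d$ has both ends on ears and uses no edge of an ear.

For ends on distinct ears this follows from their distance. For ends on the same ear it follows from the girth.

Let $x$ be an end of a kept thread. At least two arcs leave $x$ outside that thread. They do not lie over its ear, since $K$ is proper, and by $(*)$ they are safe.

Next, every safe arc has at least three continuations by $2d$ edges that end in safe arcs. Indeed, by Lemma 4 it has at least four continuations by $2d$ edges, none containing a blocked edge. Suppose that two of them end in unsafe arcs. Extend each until just before a first blocked edge, and join the two at the node where they diverge. The projection of the resulting walk contradicts $(*)$.

Let $i=\lfloor(g/2-1)/(2d)\rfloor$. By induction, each safe arc starts at least $3^i$ paths of length at most $g/2$ without blocked edges. These paths have distinct ends.

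*Choosing seeds.* Fix two safe arcs as above at each of the $2J$ ends of the kept threads. This gives $4J$ sets of path ends, each of size at least $3^i=2^{\Omega(m^{0.13})}$, among at most $2LN$ nodes of $K$. Random sampling shows that all these sets are hit by some set of at most
$$\lceil2LN3^{-i}\ln(8J)\rceil\le J/m$$
nodes. Call these nodes **seeds**.

Every end $x$ of a kept thread now lies on a path of length at most $g$ between two seeds, with no blocked edge. The labels $\phi,\phi'$ of these seeds satisfy $\phi+\phi'=\sum_eA_eZ_e$, where $A_eZ_e$ is the change of label along the edge $e$. The projected path is not degenerate, so this equation determines every $A_e$. Hence it determines the label of $x$.

*Describing the labels.* A **description** consists of:

1. a list of at most $J/m$ seeds, each a node of $H^*$ with a label;
2. a set of $2J$ nodes of $H^*$;
3. for each of these nodes, two walks of length at most $g/2$. Each edge of a walk is given by its rank, at most $\Delta m$, among the edges of $H^*-I$ at the current node, ordered by index. Each walk also comes with a number, at most $L$, that selects a seed over its last node.

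The number of descriptions is at most
$$(2N^2+1)^{J/m}\binom{2N}{2J}\big((\Delta m+1)^{g/2}L\big)^{4J}=2^{O(m^{0.23}J)}=2^{o(\tau J)} .$$
A description and the edges of $H^*-I$ define a labeling of all nodes of $H^*$. At the $2J$ listed nodes, solve the linear equations above. Use the label $0$ at all other nodes, and wherever this procedure fails.

For the description obtained from $K$, the ends of each ear receive the labels of the ends of its thread. Summing the constraints along the thread shows that every ear satisfies (1). Here $f$ and $f'$ are the restrictions of the labeling to the sides where the ear starts and ends.

*The union bound.* Fix a description and a family of $J$ patterns of length at most $d$ with disjoint index sets. Let $I$ be the union of these sets, and expose the edges outside $I$. This fixes the labeling, and the edges in $I$ are still independent. By Lemma 3, a pattern of length $j$ is realized and satisfies (1) with probability at most $N^{1-j}\gamma$, independently of the other patterns. Summing over all unordered families gives at most
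$$\frac1{J!}\Big(\sum_{j=1}^d2(\Delta N)^jN^{1-j}\gamma\Big)^J\le\big(2ed\Delta^d\zeta^{-2}\gamma\big)^J=2^{-\Omega(\tau J)} .$$
Multiplying by the number of descriptions gives $o(1)$. ∎

It remains to carry out part (E). Let the formula be $\delta$-far and let $S$ be a solution. We may assume that $|S|\le qN$. Its $q$ matchings form a proper subgraph $K$ with node set $S$ and $qM$ edges.

Let $Q_0$ be the set of nodes of $H$ with more than $L$ nodes of $S$ over them. Let $Q_i$ be the set of nodes within distance $i$ of $Q_0$. For $i\le d$ we have
$$|Q_i|\le(q+1)^d\,qN/L\le\zeta N.$$
The sets of edges leaving $Q_1,\dots,Q_d$ are pairwise disjoint. So for some $i$, at most $\varepsilon qM$ edges of $K$ lie over edges leaving $Q_i$. The part of $K$ over $Q_i$ is not dense by Lemma 6, and the part over the other nodes is not dense by Lemma 7. Hence
$$(1-\varepsilon)qM\le(1+\varepsilon)|S| .$$
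Since $M\ge(1-2\varepsilon)N$, we get $|S|\ge(1-4\varepsilon)qN$. This proves Lemma 2, and with it Theorem 1.

## 4 A matching algorithm (Theorem 2)

We may assume that $q=|T|\ge2$. Let $B$ be the given set of $\beta\ge1$ nodes. Partition the positive cost edges into sets $E^+$ and $E^-$, such that the edges of $E^+$ have their tails in $B$ and those of $E^-$ have their heads in $B$. Fix an optimal solution $I$, and let $a=c(I\cap E^+)$ and $b=c(I\cap E^-)$. We will find a solution of cost at most
$$qb+(5+2\ln q)\,a. \tag{4}$$
The same argument, with heads in place of tails, gives a solution of cost at most $qa+(5+2\ln q)b$. The cheaper of the two has the required ratio.

A **$t$-flow** is the edge set of a $0,1$ flow of value $k$ from $r$ to $t$. For $R\subseteq E^+$, let $c_R$ be the cost function obtained by making $R$ free. Let $\mu(R)$ be the sum over $t\in T$ of the minimum $c_R$-cost of a $t$-flow. The union of these flows is a feasible solution of cost at most $c(R)+\mu(R)$. Put $\Gamma(R)=\mu(R)-qb$, and note that $\Gamma(R)\le qa$.

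Let $\kappa=\beta q$ and $p=3\kappa^4$. The **rate** of a non-empty set $S\subseteq E^+\setminus R$ is $(\mu(R)-\mu(R\cup S))/c(S)$.

> **Algorithm.** Start with $R=\emptyset$. While some set of at most $p$ edges has rate greater than $1$, add to $R$ such a set of maximum rate. Return the union of minimum $c_R$-cost $t$-flows, $t\in T$.

**Lemma 8.** *If $\Gamma=\Gamma(R)>5a$, then some set of at most $p$ edges has rate at least $(\Gamma-3a)/(2a)$. If all edges of $E^+$ have the same tail, then a single edge suffices.*

Lemma 8 implies (4). This is clear if $a=0$. Otherwise, let $\psi(x)=1$ for $x\le5a$, and $\psi(x)=2a/(x-3a)$ for $x>5a$. An iteration that lowers $\Gamma$ to $\Gamma'$ costs at most $(\Gamma-\Gamma')\psi(\Gamma)\le\int_{\Gamma'}^{\Gamma}\psi$, as $\psi$ is non-increasing. At the end $\Gamma(R)\le5a$, and
$$c(R)+\Gamma(R)\le\int_{\Gamma(R)}^{qa}\psi(x)\,dx+\Gamma(R)\le5a+2a\ln q .$$
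There are at most $|E|$ iterations, which gives the stated number of flow computations. If every positive cost edge leaves $r$ or enters $s$, let $E^+$ consist of those leaving $r$. Then both runs can use $p=1$, and the running time is polynomial.

*Proof of Lemma 8.* Let $U=(I\cap E^+)\setminus R$. For each $t$, take a $t$-flow $F_t$ of minimum $c_R$-cost and a $t$-flow $I_t\subseteq I$. Form a digraph $D_t$ from:

- the edges $e\in I_t\setminus F_t$, with length $c_R(e)$;
- the reversals of the edges $e\in F_t\setminus I_t$, with length $-c_R(e)$;
- a loop of length $0$ at the tail of each $e\in U\cap I_t\cap F_t$.

The digraph $D_t$ is Eulerian, meaning that in-degrees equal out-degrees. By the optimality of $F_t$ it has no negative cycle. **Mark** the edges and loops that come from $U\cap I_t$. The **value** of a subgraph is the cost of its marked edges minus its length.

Changing $F_t$ along an Eulerian subgraph $C$ of $D_t$ gives a $t$-flow that contains all marked edges of $C$. So making these edges free lowers the term of $t$ in $\mu$ by at least the value of $C$. This remains true if some edges are unmarked. The value of $D_t$ is
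$$c(U\cap I_t)-c_R(I_t)+c_R(F_t)\ge c_R(F_t)-b,$$
so the values of all $D_t$ sum to at least $\Gamma$.

Decompose each $D_t$ into simple cycles. Discard those with no marked edge, as their value is at most $0$. If the edges of $E^+$ have a common tail, then each remaining cycle has exactly one marked edge. By averaging, some edge of $U$ then has rate at least $\Gamma/a$. This proves the second assertion.

In general a cycle has at most $\beta$ marked edges. In each cycle, unmark those that cost less than $1/\kappa$ times its most expensive marked edge. This loses value at most $a/q$ per terminal. For integers $i$ let
$$U_i=\{e\in U:\kappa^i\le c(e)<\kappa^{i+2}\}.$$
Assign each cycle to one $U_i$ that contains all its marked edges. Since $\sum_ic(U_i)\le2a$, for some non-empty $W=U_i$ the assigned cycles have total value at least $\rho\,c(W)$, where $\rho=(\Gamma-a)/(2a)$. If $|W|\le p$, then $W$ is the required set. So assume $|W|>p$, and scale the costs so that those in $W$ lie in $[1,\kappa^2)$.

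Cut the cycles assigned to $W$ into **segments** at the nodes of $B$. Only the first edge of a segment can be marked. Node potentials make all lengths in $D_t$ non-negative without changing the length of any Eulerian subgraph. So we may assume that every segment has value at most $\kappa^2$.

Consider the following linear program with variables in $[0,1]$. There is a variable $x_e$ for each $e\in W$. A segment with marked edge $e$ has weight $x_e$, and every other segment has its own variable as its weight. For each $t\in T$ and $v\in B$, the segments of $D_t$ entering $v$ and those leaving $v$ must have equal total weight. We also require $\sum_{e\in W}x_e=p$. The objective is to maximize the weighted value of all segments minus $\rho\sum_{e\in W}c(e)x_e$.

Setting all variables to $p/|W|$ is feasible and gives a non-negative objective. There are $\kappa+1$ equations, so an optimal vertex $x$ has at most $\kappa+1$ fractional variables. Let $S=\{e\in W:x_e=1\}$. Then $|S|\le p$ and $c(S)\ge p-\kappa-1\ge2\kappa^4$. The weighted value of the segments is at least $\rho\,c(S)$.

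Keep only the segments of weight $1$. For each $t$, at most $\kappa+1$ segments had fractional weight, since each variable is used by at most one segment of $D_t$. View the kept segments of $D_t$ as edges on $B$. By flow decomposition, they become Eulerian after deleting at most $\kappa+1$ paths, each with at most $\beta-1$ segments. Over all terminals, the value lost in these two operations is at most
$$q(\kappa+1)\beta\kappa^2\le2\kappa^4\le c(S).$$
All remaining marked edges are in $S$. Hence $S$ has rate at least $\rho-1=(\Gamma-3a)/(2a)$. ∎

This completes the proof of Theorem 2. Corollary 1 follows from Theorem 1(i) and Theorem 2 with $\beta=|T|+1+j$; for fixed $j$ the exceptional nodes can be found by enumeration.
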